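# Implicit Pessimism of Learned Control Variates in Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A correlated auxiliary observation reduces the noise in a Gaussian process bandit once it is centered by an offline estimate of its mean. The AI-GPB algorithm of Huang, Feng, Zhu and Hua learns the correction coefficient online, but its regret guarantee freezes the coefficient and needs an estimate that is accurate everywhere. We ask what the coefficient does when it keeps moving and the estimate is wrong. We show that it descends an explicit potential, and that its bias protects the algorithm when the best reward $f^\star$ is positive. If the estimate is correct at one maximizer, the limiting regret per round is at most $\rho^2\sigma_Y^2/(4f^\star)$, however wrong the estimate is elsewhere. Here $\rho$ is the within-pair correlation and $\sigma_Y^2$ is the outcome variance. The constant is sharp, and the variance-optimal coefficient satisfies no such bound. Adding a suitable constant to the rewards gives a finite-horizon version. Accuracy at one maximizer then yields the regret bound of vanilla GP-UCB with the same leading constant. A local accuracy condition yields the full oracle factor $\sqrt{1-\rho^2}$.

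## 1 Introduction

Expensive experiments often produce cheap side measurements whose errors are correlated with the error in the outcome. Huang et al. [1] use such pairs in Bayesian optimization. Their algorithm, AI-GPB, centers the side measurement by an offline estimate $\widehat g$ of its mean $g$. It subtracts a multiple $\lambda$ of the result from the outcome and runs GP-UCB on the corrected data.

An error $\delta=\widehat g-g$ changes the function being optimized from $f$ to $f+\lambda\delta$. The regret bound in [1] therefore contains a term of order $T\|\delta\|_\infty$. This is restrictive because historical records tend to cluster around good operating conditions. A fitted model may be accurate there and badly wrong elsewhere, and an optimizer will seek out the favorable errors.

AI-GPB also contains a feedback loop. The coefficient determines the queries, and the offline errors at those queries bias the next coefficient. The analysis in [1] counts this bias as a further error and opens the loop by freezing the coefficient. We study the closed loop and find that, with positive rewards, the bias counteracts the offline error. Our contributions are as follows.

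**A potential for the learned coefficient.** For any number of auxiliary outputs and an offline error of any size, the coefficient approaches the critical set of an explicit function (Theorem 1). Its limit determines the long-run reward by a closed formula.

**Protection from errors away from the optimum.** If the best reward is positive and $\delta$ vanishes at one maximizer, the long-run regret obeys a sharp bound that does not involve $\delta$ (Corollary 1). The protection is lost with the oracle coefficient, with the usual centered regression, or with a nonpositive best reward.

**Finite-horizon guarantees from a reward shift.** One shift gives both the vanilla bound under accuracy at a single point and the oracle bound under local accuracy (Theorem 3). Neither leading constant increases. The algorithm is not told where the estimate is accurate.

## 2 Related Work

Our results relate variance reduction in bandits to pessimism in offline learning. We review both, and then the work on feedback dynamics and GP bandits that the proofs draw on.

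**Auxiliary observations in bandits.** Control variates [2] have been used in finite-armed and parameterized bandits [3, 4]. Ji et al. [5] estimate the auxiliary means from offline samples of each arm and track their uncertainty. For GP bandits, the gains proved in [1] and [6] require offline accuracy or coverage that is uniform over the domain. We treat $\widehat g$ as a black box without local error bars and replace uniform accuracy by pointwise or local accuracy.

**Unreliable offline information.** Cheung and Lyu [7] guard against biased offline rewards by taking the smaller of two indices, using a supplied bias bound. A similar safeguard could be added to AI-GPB. We show that its own regression already provides one. In offline reinforcement learning, explicit pessimism replaces uniform coverage by coverage of one good policy [8, 9]. Sun et al. [10] observed, through a different mechanism, that positive reward shifts make value-based learning conservative.

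**Learning with feedback.** The limits below resemble Berk–Nash equilibria [11] and performatively stable points [12]. Such dynamics can cycle [13], and convergence is known under conditions such as weak feedback [12] or a one-dimensional Gaussian model [14]. General results on stochastic subgradient methods use a Sard-type condition [15]. Theorem 1 needs none of these conditions. Its proof adapts the Moreau-envelope argument of [16] by letting the envelope parameter change sign. Our finite-horizon argument plays an online learner against best responses, as in [17], and the coefficient acts like the dual variable of a constrained bandit [18].

**Gaussian process bandits.** We use the standard GP-UCB analysis [19, 20, 21]. The improved Matérn exponent in Section 5.4 comes from the known device of domain splitting [22, 23].

## 3 Problem Setup

### 3.1 Paired Observations

We use the model of [1], with $p\ge1$ auxiliary outputs. Let $\mathcal X\subset\mathbb R^d$ be compact. At round $t$, the learner chooses $x_t\in\mathcal X$ from the history $\mathcal F_{t-1}$ and observes
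$$
Y_t=f(x_t)+\varepsilon_t^Y\in\mathbb R,\qquad Z_t=g(x_t)+\varepsilon_t^Z\in\mathbb R^p .
$$
Fix any maximizer $x^\star$ of $f$. Write $f^\star=f(x^\star)$, $r_t=f^\star-f(x_t)$ and $R_T=\sum_{t\le T}r_t$.

We condition on the offline data, so $\widehat g$ and $\delta=\widehat g-g$ are fixed functions. The auxiliary residual is
$$
\widetilde Z_t=Z_t-\widehat g(x_t)=\varepsilon_t^Z-\delta(x_t).
$$

### 3.2 Standing Assumptions

**Assumption 1 (Paired noise).** Given $\mathcal F_{t-1}$, the vector $(\varepsilon_t^Y,\varepsilon_t^Z)$ is centered Gaussian with a fixed covariance $\Sigma\succ0$.

**Assumption 2 (Boundedness).** The functions $f$ and $\delta$ are continuous, with $|f|\le B$ and $|\delta|\le D$ on $\mathcal X$.

The bound $D$ need not be small. An invertible linear transformation of $Z$ does not change least-squares residuals, so we choose units in which $\operatorname{Cov}(\varepsilon_t^Z)=I$. Define
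$$
\sigma_Y^2=\operatorname{Var}(\varepsilon_t^Y),\qquad \lambda^\star=\mathbb E[\varepsilon_t^Y\varepsilon_t^Z],\qquad \rho^2=\frac{|\lambda^\star|^2}{\sigma_Y^2},\qquad \eta_\star^2=\sigma_Y^2(1-\rho^2).
$$
The corrected outcome $Y_t-\lambda^\top\widetilde Z_t$ has conditional mean $h_\lambda(x_t)$ and variance $\eta(\lambda)^2$, where
$$
h_\lambda=f+\lambda^\top\delta,\qquad \eta(\lambda)^2=\eta_\star^2+|\lambda-\lambda^\star|^2. \tag{1}
$$
Applying Cauchy–Schwarz to $|\lambda|\le|\lambda^\star|+|\lambda-\lambda^\star|$ gives
$$
|\lambda|\le \eta(\lambda)/\sqrt{1-\rho^2}. \tag{2}
$$

## 4 Method

### 4.1 Correction Coefficient

Fix a shift $c\in\mathbb R$. After a fixed number $n_0\ge p$ of arbitrary initial queries, set
$$
\widehat\lambda_t=S_t^{-1}\sum_{s\le t}(c+Y_s)\widetilde Z_s,\qquad S_t=\sum_{s\le t}\widetilde Z_s\widetilde Z_s^\top . \tag{3}
$$
This is least squares without an intercept. For $p=1$ and $c=0$, it is the update in Algorithm 1 of [1]. The shifted estimator appears in Lemma 3 of [1], with an error bound that grows with $|c|$. We write $F=c+f^\star$ for the best shifted reward.

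### 4.2 GP-UCB Update

At round $t>n_0$, the query rule tries to maximize $h_{\widehat\lambda_{t-1}}$. We measure its shortfall in units of the current noise level:
$$
\eta_t=\eta(\widehat\lambda_{t-1}),\qquad \kappa_t=\frac{\max_xh_{\widehat\lambda_{t-1}}(x)-h_{\widehat\lambda_{t-1}}(x_t)}{\eta_t}. \tag{4}
$$
The analysis uses only the following property of the rule.

**Assumption 3 (Query rule).** There are a deterministic nondecreasing sequence $K_t$ and an event $\mathcal E$ of probability at least $1-\alpha$ on which $\sum_{n_0<s\le t}\kappa_s^2\le K_t$ for every $t$.

A rule with this property has two benchmark guarantees. The first uses coefficient zero, and the second uses $\lambda^\star$ and the true $g$. Apart from the initial rounds, Cauchy–Schwarz gives
$$
\text{vanilla: } R_T\le\sigma_Y\sqrt{TK_T},\qquad\qquad \text{oracle: } R_T\le\eta_\star\sqrt{TK_T}. \tag{5}
$$

To obtain the property for GP-UCB, take a continuous kernel $k$ with $k(x,x)\le1$ and a noise parameter $v>0$. Let $\gamma_t$ be the maximum information gain. Correct the whole history with $\widehat\lambda_{t-1}$, form the posterior mean $\mu_{t-1}$ and standard deviation $s_{t-1}$, and maximize $\mu_{t-1}+\sqrt{\beta_t}\,s_{t-1}$, where
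$$
\sqrt{\beta_t}=B+D|\widehat\lambda_{t-1}|+\frac{\eta_t\omega_t}{\sqrt v},\qquad 
\omega_t=\Big(1+\frac1t\Big)\sqrt{2\gamma_t+2\log\frac{(2t+3)^{p+3}}{\alpha}} . \tag{6}
$$
As in the analysis of [1], the width depends on $\Sigma$.

For a Matérn-$\nu$ kernel on $[0,1]^d$, we also consider a *split* version. It maintains a dyadic partition, and each cell runs its own GP on the queries it has received. A cell of side $2^{-j}$ is replaced by its $2^d$ children after $\lceil2^{2\nu j}\rceil$ queries. It uses (6) with its own query count, its own maximum information gain, and confidence level $\alpha2^{-2dj-1}$. Each round selects the cell and point with the largest index.

**Lemma 1 (GP-UCB with a moving coefficient).** *Suppose $\|f\|_{\mathcal H_k}\le B$ and $\|\lambda^\top\delta\|_{\mathcal H_k}\le D|\lambda|$ for all $\lambda$. The following hold for every predictable sequence of coefficients.*

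*(a) GP-UCB satisfies Assumption 3 with $K_t=O(\gamma_t(\gamma_t+\log t))$. If $\gamma_t/\log t\to\infty$, one can take $K_t\sim16\gamma_t^2/\{v\log(1+1/v)\}$.*

*(b) For noninteger $\nu$, the split version satisfies it with $K_t=Ct^{d/(2\nu+d)}\log^2(2t)$.*

The constant in (a) is the one that the usual argument gives without auxiliary data. A fitted noise parameter restricted to an interval $[v,v']$ is also allowed, at the cost of multiplying $K_t$ by $v'/v$.

## 5 Theoretical Analysis

Assumptions 1–3 hold throughout. We first describe the long-run behavior for a fixed shift and a fixed offline error. We then let the shift depend on the horizon. Proofs are in Appendix A.

### 5.1 Coefficient Limits

Define
$$
H(\lambda)=c+\max_{x\in\mathcal X}h_\lambda(x),\qquad \Phi(\lambda)=\eta(\lambda)^2+H(\lambda)^2 . \tag{7}
$$
The function $H$ is convex and $D$-Lipschitz. Put $\partial\Phi(\lambda)=2(\lambda-\lambda^\star)+2H(\lambda)\,\partial H(\lambda)$, and call $\lambda$ *critical* if $0\in\partial\Phi(\lambda)$.

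A query at $x$ moves the least-squares estimate, up to preconditioning, in the mean direction $\lambda^\star-\lambda-\{c+h_\lambda(x)\}\delta(x)$. If $x$ maximizes $h_\lambda$, then $\delta(x)\in\partial H(\lambda)$, so this direction lies in $-\frac12\partial\Phi(\lambda)$. The next theorem shows that this descent survives noise and exploration.

**Theorem 1 (Potential).** *Fix $c$ and $\delta$, and suppose $K_t=O(t^{1-\chi})$ for some $\chi\in(0,1]$. Almost surely on $\mathcal E$, the sequence $\widehat\lambda_t$ is bounded, $\Phi(\widehat\lambda_t)$ converges, and every limit point of $\widehat\lambda_t$ is critical. If $\widehat\lambda_t\to\lambda$ and $H(\lambda)\ne0$, then*
$$
c+\frac1T\sum_{t\le T}f(x_t)\ \longrightarrow\ H(\lambda)-\frac{\lambda^\top(\lambda^\star-\lambda)}{H(\lambda)} . \tag{8}
$$

The condition on $K_t$ holds for GP-UCB in the Matérn range $\nu>d/2$ considered in [1]. Successive coefficients differ by $o(1)$, so they converge whenever the critical set is finite.

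### 5.2 Long-Run Regret

For a distribution $\pi$ on $\mathcal X$, write $\pi f$ and $\pi\delta$ for the averages of $f$ and $\delta$. Let
$$
\Lambda=\{\lambda:\ x^\star\text{ maximizes }h_\lambda\}
$$
be the set of coefficients that preserve the optimizer. It is closed and convex and contains zero.

**Corollary 1 (Implicit pessimism).** *Under the conditions of Theorem 1, the following hold almost surely on $\mathcal E$.*

*(a) Suppose some distribution $\pi$ has $\pi\delta=0$ and $c+\pi f>0$. Then $\widehat\lambda_t$ converges to the unique minimizer $\lambda^\circ$ of $\Phi$, and*
$$
\lim_{T\to\infty}\frac1T\sum_{t\le T}f(x_t)\ \ge\ \pi f-\frac{\rho^2\sigma_Y^2}{4(c+\pi f)} .
$$

*(b) If $\delta(x^\star)=0$ and $F>0$, then*
$$
\lim_{T\to\infty}\frac{R_T}{T}\le\frac{\rho^2\sigma_Y^2}{4F},\qquad \eta(\lambda^\circ)\le\min_{\lambda\in\Lambda}\eta(\lambda)\le\sigma_Y . \tag{9}
$$
*As $c\to\infty$, $\lambda^\circ$ converges to the minimum-variance coefficient in $\Lambda$.*

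With $c=0$, part (b) is the bound stated in the abstract. Section 6 shows that it is attained. Part (a) needs no pointwise accuracy at all. For example, if $\widehat g$ is correct on average under the historical operating distribution, the algorithm earns at least the historical reward up to $O(1/c)$.

The reason for the term pessimism is as follows. In case (a), the proof shows that every limiting query distribution maximizes
$$
\pi'\ \longmapsto\ \pi' h_{\lambda^\star}-\tfrac12H(\lambda^\circ)\,|\pi'\delta|^2 . \tag{10}
$$
The regression thus penalizes query distributions on which the offline model is wrong. The weight of the penalty is the reward level.

**Corollary 2 (Centering removes the bias).** *Under the conditions of Theorem 1, suppose (3) is replaced by least squares with an intercept. Then $\widehat\lambda_t\to\lambda^\star$ almost surely on $\mathcal E$, for every $\delta$.*

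The centered estimator is therefore consistent under any offline error. It also inherits the oracle coefficient's exposure to that error.

### 5.3 Cumulative Regret

The finite-horizon bound rests on a comparison of second moments. Least squares keeps the second moment of the shifted corrected rewards below that of the shifted raw rewards, since $\lambda=0$ is available. The query rule keeps the shifted corrected mean above approximately $F$, since $x^\star$ is available. For positive $F$, both can hold only if the raw rewards are high.

In this subsection, $C$ depends only on $p,n_0,\Sigma,B$ and $D$. We put $L=\log(T/\alpha)$ with $T\ge2$, and allow $\delta$ to depend on $T$.

**Theorem 2 (Regret under pointwise accuracy).** *Suppose $F\ge B+1$ and $|\delta(x^\star)|\le e$. For each $\theta\in(0,1/10]$, with probability at least $1-2\alpha$,*
$$
2(F-B)R_T\ \le\ T\sigma_Y^2+\frac{F^2}{1-5\theta}\Big(\sqrt{K_T}+e\sqrt{\tfrac{T}{1-\rho^2}}\Big)^2+C\Big(\theta T+\frac{F^2L}{\theta}\Big). \tag{11}
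$$

Balancing the first two terms recovers the vanilla benchmark in (5). The same shift recovers the oracle benchmark when the offline error does not create false optima.

**Theorem 3 (Both benchmarks with one shift).** *Fix $\alpha$. Suppose $K_T/\log T\to\infty$ and $K_T/T\to0$, and set*
$$
c=\sigma_Y\sqrt{T/K_T}.
$$
*Let $e=o(\sqrt{K_T/T})$. Each of the following holds with probability at least $1-2\alpha$.*

*(a) If $|\delta(x^\star)|\le e$, then $R_T\le(1+o(1))\,\sigma_Y\sqrt{TK_T}$.*

*(b) Suppose in addition that, for a fixed $a>0$, $|\delta(x)|\le e$ whenever $h_{\lambda^\star}(x)\ge f^\star-a$. Suppose also that*
$$
\lim_{\epsilon\downarrow0}\limsup_{T\to\infty}K_{\lfloor\epsilon T\rfloor}/K_T=0 . \tag{12}
$$
*Then $R_T\le(1+o(1))\sqrt{1-\rho^2}\,\sigma_Y\sqrt{TK_T}$.*

Condition (12) holds when $K_t$ is a positive power of $t$ times a power of its logarithm, as in the Matérn bounds. The accuracy condition in (b) holds if $|\delta|\le e$ on $\{f\ge f^\star-2a\}$ and $\lambda^{\star\top}\delta\le(f^\star-f)/2$ elsewhere. Errors of constant size are therefore allowed away from the optimum. For such errors, the bound in Theorem 3 of [1] is linear in $T$.

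### 5.4 Kernel-Specific Rates

Substituting Lemma 1(b) into Theorem 2 with $\theta=1/10$ gives the following rate.

**Corollary 3 (Matérn rate).** *Under the conditions of Lemma 1(b), run the split version with the shift of Theorem 3. If $|\delta(x^\star)|=O(T^{-\nu/(2\nu+d)}\log T)$, then with probability at least $1-2\alpha$,*
$$
R_T=O\big(T^{\frac{\nu+d}{2\nu+d}}\log T\big).
$$

The exponent is minimax optimal even when $g$ is known, since the problem is then an ordinary kernel bandit with noise variance $\eta_\star^2$ [24]. For $\nu=5/2$ and $d=2$, the rate is $T^{9/14}\log T$ under accuracy at one point. The bound in [1] is $\widetilde O(T^{11/14})$ under accuracy of the same polynomial order at every point.

## 6 A Worked Example

Let $p=1$ and $\lambda^\star>0$. Take any $\varphi\in\mathcal H_k$ with minimum $0$ and maximum $1$. For $M>0$, set
$$
f=-M\varphi,\qquad \delta=2M\varphi/\lambda^\star .
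$$
Then $f^\star=0$, $F=c$ and $\delta(x^\star)=0$. Since $h_\lambda=M(2\lambda/\lambda^\star-1)\varphi$, every coefficient above $\lambda^\star/2$ makes the worst points look best. Under the conditions of Theorem 1, the outcomes are as follows.

| Coefficient | Limit of the coefficient | Limit of $R_T/T$ |
|---|---|---|
| Oracle | $\lambda^\star$ | $M$ |
| Least squares with an intercept | $\lambda^\star$ | $M$ |
| Update (3), $F\le0$ | every limit point exceeds $\lambda^\star/2$ | $M$ |
| Update (3), $F\ge\lambda^{\star2}/(4M)$ | $\lambda^\star/2$ | $\lambda^{\star2}/(4F)$ |

The second row is Corollary 2. For the third, a critical point $\lambda\le\lambda^\star/2$ would have $H(\lambda)=F\le0$ and $\partial H(\lambda)\subset[0,\infty)$. These force $\lambda\ge\lambda^\star$, a contradiction. In the first three rows, the average shortfall vanishes, so the average of $\varphi(x_t)$ tends to one.

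For the last row, $\partial H(\lambda^\star/2)=[0,2M/\lambda^\star]$, so $\lambda^\star/2$ is critical. Corollary 1 and (8) give the stated limits.

Thus (9) is attained for every $F>0$ once $M$ is large enough. When $F\le0$, no bound in terms of $F$ and $\Sigma$ is possible. The experiments in [1] normalize $f^\star$ to zero, which places them exactly at the boundary where the protection disappears.

## 7 Conclusion

The learned coefficient of AI-GPB approaches a critical point, or a set of critical points, of its noise variance plus the squared best corrected reward. With positive rewards, the second term penalizes reliance on a wrong offline model. A reward shift then replaces uniform offline accuracy by accuracy at or near the optimum.

These results have limits. Theorem 3 compares upper bounds, not realized regrets. The bound (11) contains a term of order $FTe^2$ after division by $F$, so it does not justify a large shift when the estimate is poor at the optimum. When $\Phi$ has several critical points, we have not determined which one is selected.

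## A Proofs for Theoretical Analysis

### A.1 GP Confidence Bounds

*Proof of Lemma 1.* Let $\phi$ be the feature map of $k$, and let $V_n=vI+\sum_{s\le n}\phi(x_s)\otimes\phi(x_s)$. We use the self-normalized inequality [20]. For predictable $x_s$ and conditionally standard Gaussian $w_s$, with probability at least $1-\alpha'$,
$$
\Big\|\sum_{s\le n}w_s\phi(x_s)\Big\|_{V_n^{-1}}^2\le2\gamma_n+2\log(1/\alpha')\quad\text{for all }n .
$$

The corrected noise equals $\eta(\lambda)\,u_\lambda^\top W_s$, where $W_s$ is standard Gaussian in $\mathbb R^{p+1}$ and $u_\lambda$ is a unit vector. For round $t$, take a $1/(t+1)$-net of the unit sphere with at most $(2t+3)^{p+1}$ points. Apply the inequality to each net point with $\alpha'=\alpha(2t+3)^{-p-3}$. The maximum of a seminorm on the sphere is at most $1+1/t$ times its maximum on the net.

A union bound and the kernel-ridge error decomposition now give, with probability at least $1-\alpha$,
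$$
|h_\lambda(x)-\mu^\lambda_{t-1}(x)|\le\big\{B+D|\lambda|+\eta(\lambda)\omega_t/\sqrt v\big\}s_{t-1}(x)\quad\text{for all }t,x,\lambda .
$$
Here $\mu_{t-1}^\lambda$ uses the history corrected by $\lambda$. Taking $\lambda=\widehat\lambda_{t-1}$, the selection rule and (2) give
$$
\kappa_t\le2(C+\omega_t/\sqrt v)\,s_{t-1}(x_t).
$$
Part (a) follows from $\sum_{s\le t}s_{s-1}^2(x_s)\le2\gamma_t/\log(1+1/v)$ [19]. Raising the GP noise parameter from $v$ to at most $v'$ preserves the confidence bound and multiplies the posterior variance by at most $v'/v$. This proves the remark after the lemma.

For (b), apply this argument to the successive visits to each dyadic cell. The failure probabilities sum to at most $\alpha$.

For noninteger $\nu$, the Matérn RKHS embeds in $C^\nu$. By Taylor's theorem, on a cell of side $2^{-j}$ the feature map lies within $C2^{-\nu j}$ of a subspace of bounded dimension. A Gram matrix of $n$ points in the cell is therefore a sum of two positive semidefinite matrices, one of bounded rank and one of trace at most $Cn2^{-2\nu j}$. Since $n\le\lceil2^{2\nu j}\rceil$, its information gain is $O(\log(2n))$. Cells present by round $t$ have $j=O(\log(2t))$, so each contributes $O(\log^2(2t))$ to $\sum\kappa_s^2$.

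There are $O(t^{d/(2\nu+d)})$ dyadic cells of side at least $t^{-1/(2\nu+d)}$. Each smaller cell that has been split consumed at least $t^{2\nu/(2\nu+d)}$ queries. Hence only $O(t^{d/(2\nu+d)})$ cells are created by round $t$. ∎

### A.2 Coefficient Limits

*Proof of Theorem 1.* We work on $\mathcal E$ and take $t$ large. Constants in this proof may depend on the sample path. Let $\pi_t$ be the empirical distribution of the first $t$ queries.

**Recursion.** By the martingale strong law,
$$
A_t:=S_t/t=I+\pi_t(\delta\delta^\top)+o(1),
$$
and $t^{-1}\sum_{s\le t}(c+Y_s)\widetilde Z_s$ is bounded. Thus $A_t$, $A_t^{-1}$ and $\widehat\lambda_t$ are bounded. Also $|Y_t|+|\widetilde Z_t|=O(\sqrt{\log t})$.

Put $\epsilon_t=\kappa_{t+1}\eta_{t+1}$. Cauchy–Schwarz gives $\sum_{s\le t}\epsilon_s=O(t^{1-\chi/2})$. Recursive least squares gives
$$
z_t:=\widehat\lambda_{t+1}-\widehat\lambda_t=\frac{S_t^{-1}\widetilde Z_{t+1}\,(c+Y_{t+1}-\widehat\lambda_t^\top\widetilde Z_{t+1})}{1+\widetilde Z_{t+1}^\top S_t^{-1}\widetilde Z_{t+1}} .
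$$
Hence $|z_t|+\|A_{t+1}-A_t\|=O(t^{-1}\log t)$. Separating the conditional mean of the numerator,
$$
z_t=\frac1tA_t^{-1}\Big(-\frac{G_t}2+\xi_{t+1}\Big)+O\Big(\frac{\epsilon_t}t+t^{-3/2}\Big), \tag{13}
$$
where
$$
G_t=2(\widehat\lambda_t-\lambda^\star)+2H(\widehat\lambda_t)\,\delta(x_{t+1}).
$$
The $\xi_{t+1}$ are conditionally centered, with conditional variances that are bounded along the path.

**A signed envelope.** The potential has convex kinks where $H>0$ and concave kinks where $H<0$. We smooth both by defining
$$
E(\lambda,A,q)=\operatorname*{ext}_{w\in\mathbb R^p}\Big\{\Phi(\lambda-qw)+\frac q2w^\top Aw\Big\},
$$
where $\operatorname{ext}$ is a minimum for $q\ge0$ and a maximum for $q<0$. Since $H$ is Lipschitz, uniformly in $u$ and $u'$,
$$
\Phi(u')=\Phi(u)+2(u-\lambda^\star)^\top(u'-u)+2H(u)\{H(u')-H(u)\}+O(|u'-u|^2). \tag{14}
$$
For bounded $\lambda,A,A^{-1}$ and small $|q|>0$, comparison with $w=0$ shows that an extremizer exists and satisfies $|w|\le C$. Consequently,
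$$
|E(\lambda,A,q)-\Phi(\lambda)|\le C|q|,
$$
$$
|E(\lambda,A,q)-E(\lambda,A',q')|\le C|q|\,\|A-A'\|+C|q-q'| .
$$
For parameters of opposite signs, the second bound follows from the first.

Set $\tau_t=t^{-\chi/4}$, $q_t=\tau_tH(\widehat\lambda_t)$ and $E_t=E(\widehat\lambda_t,A_t,q_t)$. Then
$$
E_{t+1}\le E(\widehat\lambda_t+z_t,A_t,q_t)+C\tau_t\,t^{-1}\log t . \tag{15}
$$

**One-step estimates.** Drop the index $t$ and write $\lambda=\widehat\lambda_t$. We construct a bounded, $\mathcal F_t$-measurable vector $P$ with three properties:

1. $E(\lambda+z,A,q)\le E(\lambda,A,q)+P^\top z+C(\tau|z|+|z|^2/\tau^2)$.
2. $P^\top A^{-1}G\ge P^\top A^{-1}P-C(\tau+\epsilon/\tau)$.
3. $P$ is within $C\tau$ of $\partial\Phi(u)$ for some $u$ with $|u-\lambda|\le C\tau$.

If $|H(\lambda)|\le\tau$, take $P=2(\lambda-\lambda^\star)$. Within distance $O(\tau)$ of $\lambda$, the function $u\mapsto\Phi(u)-P^\top u$ is $O(\tau)$-Lipschitz. This gives property 1. Properties 2 and 3 hold because $G$ and all elements of $\partial\Phi(\lambda)$ equal $P+O(\tau)$.

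If $|H(\lambda)|>\tau$, select an extremizer $w$ measurably, and put $P=Aw$ and $u=\lambda-qw$. Then $|q|\ge\tau^2$ and $H(u)=H(\lambda)(1+O(\tau))$, so $H(u)/q>0$. For either sign of $q$, the point $u$ minimizes
$$
u'\longmapsto\frac{\Phi(u')}{q}+\frac{\|u'-\lambda\|_A^2}{2q^2}.
$$
By (14), this function is convex up to an error $O(|u'-u|^2)$. Its first-order condition is
$$
P=2(u-\lambda^\star)+2H(u)\,y\quad\text{for some }y\in\partial H(u),
$$
which proves property 3.

The definition of $\epsilon$ gives $H(u)\ge H(\lambda)-\epsilon+\delta(x_{t+1})^\top(u-\lambda)$. Adding $H(\lambda)\ge H(u)+y^\top(\lambda-u)$ yields
$$
(\delta(x_{t+1})-y)^\top(\lambda-u)\ge-\epsilon .
$$
Now $\lambda-u=\tau H(\lambda)A^{-1}P$ and $G-P=2H(\lambda)(\delta(x_{t+1})-y)+O(\tau)$. Substitution proves property 2, for either sign of $H(\lambda)$.

It remains to prove property 1. If $q>0$, use the same point $u$ as a competitor at $\lambda+z$. The value increases by at most $P^\top z+\|z\|_A^2/(2q)$. If $q<0$, then $H(u)<0$, and (14) gives $\Phi(u+\zeta)\le\Phi(u)+P^\top\zeta+C|\zeta|^2$ for all $\zeta$. Therefore
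$$
E(\lambda+z,A,q)\le E(\lambda,A,q)+P^\top z+\max_\zeta\Big\{C|\zeta|^2-\frac{\|z-\zeta\|_A^2}{2|q|}\Big\}.
$$
For small $|q|$, the maximum is at most $2C|z|^2$.

**Convergence.** Combining (13), (15) and properties 1 and 2 gives
$$
E_{t+1}\le E_t-\frac{|P_t|^2}{Ct}+\frac{P_t^\top A_t^{-1}\xi_{t+1}}t+C\Big(\frac{\tau_t\log t}t+\frac{\log^2t}{t^2\tau_t^2}+\frac{\epsilon_t}{t\tau_t}+t^{-3/2}\Big).
$$
The last group is summable, using summation by parts for $\epsilon_t$. The martingale series converges because the sum of its conditional variances is finite. Since $E_t$ is bounded, it converges, and $\sum_t|P_t|^2/t<\infty$. Hence $\Phi(\widehat\lambda_t)$ converges.

Suppose a limit point $\bar\lambda$ is not critical. The map $\partial\Phi$ is compact-valued and upper semicontinuous. By property 3, there is $r>0$ such that $|P_t|\ge r$ whenever $t$ is large and $|\widehat\lambda_t-\bar\lambda|\le2r$.

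The series $\sum_tA_t^{-1}\xi_{t+1}/t$ also converges. Thus (13) gives $|\widehat\lambda_n-\widehat\lambda_t|\le C\log(n/t)+o(1)$, uniformly over $n\ge t$. Every late visit within distance $r$ of $\bar\lambda$ is therefore followed by a stay within distance $2r$ over which $\sum1/s$ exceeds a fixed positive number. This contradicts $\sum_t|P_t|^2/t<\infty$.

**Average reward.** Suppose $\widehat\lambda_t\to\lambda$. The average of $\epsilon_s$ vanishes, so the $\pi_t$-average of the nonnegative function $H(\lambda)-c-h_\lambda$ tends to zero. The normal equations for (3) and the strong law give $\pi_t\{(c+h_\lambda)\delta\}\to\lambda^\star-\lambda$. Hence
$$
H(\lambda)\,\pi_t\delta\to\lambda^\star-\lambda . \tag{16}
$$
Substituting in $c+\pi_tf=\pi_t(c+h_\lambda)-\lambda^\top\pi_t\delta$ proves (8). ∎

*Proof of Corollary 1.* In (a), $H(\lambda)\ge c+\pi h_\lambda=c+\pi f>0$ for every $\lambda$. Thus $\Phi$ is strongly convex, and its only critical point is $\lambda^\circ$. Theorem 1 gives convergence. The reward bound follows from (8) and
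$$
\lambda^\top(\lambda^\star-\lambda)\le|\lambda^\star|^2/4=\rho^2\sigma_Y^2/4 .
$$
Every weak limit of $\pi_t$ is supported on the maximizers of $h_{\lambda^\circ}$. By (16), $h_{\lambda^\circ}$ is the derivative of the concave functional (10) at that limit. The limit therefore maximizes (10).

For (b), let $\pi$ be the point mass at $x^\star$. Then $H\ge F$, with equality exactly on $\Lambda$. For $\lambda\in\Lambda$,
$$
\eta(\lambda^\circ)^2+F^2\le\Phi(\lambda^\circ)\le\Phi(\lambda)=\eta(\lambda)^2+F^2 .
$$
This proves (9). Taking $\lambda=0$ also shows that $\lambda^\circ$ stays bounded and that $0\le H(\lambda^\circ)-F\le\sigma_Y^2/(2F)$. The function $H-F$ does not depend on $c$. As $c\to\infty$, every limit point of $\lambda^\circ$ thus lies in $\Lambda$ and minimizes $\eta$ there. That minimizer is unique. ∎

*Proof of Corollary 2.* Use the regressors $(\widetilde Z_t,1)$ and the parameter $(\lambda,b)$. This replaces $\delta$ by $(\delta,-1)$ and $H$ by the convex Lipschitz function $H(\lambda)-b$. Up to $o(1)$, the matrix $A_t$ has quadratic form $|\lambda|^2+\pi_t\{(\lambda^\top\delta-b)^2\}$, which is uniformly positive definite.

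The proof of Theorem 1 now applies to $\eta(\lambda)^2+(H(\lambda)-b)^2$, with $(2(\lambda-\lambda^\star),0)$ as the gradient of the first term. The last coordinate of the criticality condition gives $b=H(\lambda)$. The other coordinates then give $\lambda=\lambda^\star$. ∎

### A.3 Cumulative Regret

For a comparator $\lambda\in\{0,\lambda^\star\}$, define
$$
b_t=(\widehat\lambda_{t-1}-\lambda)^\top\delta(x_t),\qquad \Delta_t=f^\star-h_\lambda(x_t).
$$
Let $m=\lceil C_0L/\theta\rceil$, where $C_0$ is a sufficiently large constant. The following lemma holds for any query rule.

**Lemma 2 (Least-squares inequality).** *Let $F\ge1$ and $\theta\in(0,1/10]$. With probability at least $1-\alpha$, for both comparators and all $m\le n\le T$,*
$$
\frac n2|\widehat\lambda_n-\lambda|^2+\sum_{t=m+1}^n\big\{2Fb_t+(1-5\theta)\eta_t^2-\Delta_t^2\big\}\le T\eta(\lambda)^2+C\Big(\theta T+\frac{F^2L}\theta\Big). \tag{17}
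$$

*Proof.* We intersect a bounded number of events, each with failure probability a small fixed multiple of $\alpha$.

The conditional mean of $\widetilde Z_t\widetilde Z_t^\top$ is $I+\delta(x_t)\delta(x_t)^\top$. The martingale Bernstein inequality and a union bound give, for $m\le t\le T$,
$$
S_t\succeq\frac t2I,\qquad \operatorname{tr}S_t+\sum_{s\le t}(\varepsilon_s^Y)^2\le Ct,\qquad |\widetilde Z_t|^2\le CL .
$$
Put $\ell_t=\widetilde Z_t^\top S_{t-1}^{-1}\widetilde Z_t$. For $t>m$, the choice of $C_0$ gives $\ell_t\le\theta$. Summation by parts gives $\sum_{t=m+1}^T\ell_t\le CL$. Since $\widehat\lambda_t^\top S_t\widehat\lambda_t\le\sum_{s\le t}(c+Y_s)^2\le CF^2t$, we also have $\eta_t^2\le C_1F^2$ for $t>m$.

Write $u_t(\lambda)=Y_t-\lambda^\top\widetilde Z_t-f^\star$ and $u_t=u_t(\widehat\lambda_{t-1})$. The regression residual at $\lambda$ is $F+u_t(\lambda)$. By the recursive-residual identity [25], the minimum residual sum of squares increases at round $t$ by $(F+u_t)^2/(1+\ell_t)$. Therefore
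$$
\sum_{t\le n}\{F+u_t(\lambda)\}^2\ge\frac n2|\widehat\lambda_n-\lambda|^2+\sum_{t=m+1}^n\frac{(F+u_t)^2}{1+\ell_t}.
$$
The first $m$ terms on the left sum to at most $CF^2m$. Moreover,
$$
\frac{(F+u_t)^2}{1+\ell_t}\ge F^2+2Fu_t+(1-2\theta)u_t^2-2\ell_tF^2 .
$$
With all remaining sums taken over $m<t\le n$, we obtain
$$
\frac n2|\widehat\lambda_n-\lambda|^2+2F\sum\{u_t-u_t(\lambda)\}+(1-2\theta)\sum u_t^2\le\sum u_t(\lambda)^2+\frac{CF^2L}\theta . \tag{18}
$$
We bound the three sums, uniformly in $n$.

First, $u_t-u_t(\lambda)=b_t-(\widehat\lambda_{t-1}-\lambda)^\top\varepsilon_t^Z$. Apply Ville's inequality to the Gaussian exponential martingale with parameter $\theta/F$. Since $|\widehat\lambda_{t-1}-\lambda|^2\le2\eta_t^2+2\sigma_Y^2$, this gives
$$
2F\sum(\widehat\lambda_{t-1}-\lambda)^\top\varepsilon_t^Z\le2\theta\sum\eta_t^2+C\theta T+\frac{CF^2L}\theta .
$$

Second, $u_t$ is conditionally Gaussian with variance $\eta_t^2$. Whatever its mean, for $s>0$,
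$$
\mathbb E[\exp(-su_t^2)\mid\mathcal F_{t-1}]\le(1+2s\eta_t^2)^{-1/2}\le\exp(-s\eta_t^2+s^2\eta_t^4).
$$
Take $s=\theta/(C_1F^2)$ and restrict to the predictable set of rounds with $\eta_t^2\le C_1F^2$. On the first event, this set contains every round after $m$. Ville's inequality gives
$$
\sum u_t^2\ge(1-\theta)\sum\eta_t^2-\frac{CF^2L}\theta .
$$

Third, $u_t(\lambda)$ is conditionally Gaussian with bounded mean $-\Delta_t$ and variance $\eta(\lambda)^2$. Bernstein's inequality gives
$$
\sum u_t(\lambda)^2\le T\eta(\lambda)^2+\sum\Delta_t^2+C\sqrt{TL}.
$$
Substitute the three bounds into (18) and use $\sqrt{TL}\le\theta T+L/\theta$. ∎

*Proof of Theorem 2.* Work on $\mathcal E$ and the event of Lemma 2. The first $m$ rounds contribute at most $4FBm\le CF^2L/\theta$ to the left side of (11). This also settles the case $m\ge T$.

Put $\kappa_t'=\kappa_t+e/\sqrt{1-\rho^2}$. Comparing $x_t$ with $x^\star$ in (4) and using (2) gives $h_{\widehat\lambda_{t-1}}(x_t)\ge f^\star-\kappa_t'\eta_t$. For either comparator, this reads
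$$
b_t\ge\Delta_t-\kappa_t'\eta_t . \tag{19}
$$
Take $\lambda=0$, so that $\Delta_t=r_t\in[0,2B]$ and $\eta(\lambda)=\sigma_Y$. Each summand in (17) is at least
$$
2(F-B)r_t-2F\kappa_t'\eta_t+(1-5\theta)\eta_t^2\ \ge\ 2(F-B)r_t-\frac{F^2\kappa_t'^2}{1-5\theta}.
$$
Minkowski's inequality gives $(\sum\kappa_t'^2)^{1/2}\le\sqrt{K_T}+e\sqrt{T/(1-\rho^2)}$, which proves (11). ∎

*Proof of Theorem 3.* Take $\theta=\sqrt{L/K_T}$, which tends to zero. Then
$$
F\to\infty,\qquad F^2K_T\sim T\sigma_Y^2,\qquad Fe\to0,\qquad \theta T+F^2L/\theta=o(T),\qquad m=o(\sqrt{TK_T}).
$$
The right side of (11) is $(2+o(1))T\sigma_Y^2$. Dividing by $2(F-B)$ proves (a).

For (b), use the comparator $\lambda^\star$. Call a round $t>m$ *bad* if $\Delta_t>a$ and *good* otherwise. Let $J$ be the number of bad rounds. On good rounds $|\delta(x_t)|\le e$, so (1), (2) and (4) give
$$
|b_t|\le e\eta_t,\qquad \Delta_t\ge-Ce,\qquad r_t\le(\kappa_t+Ce)\eta_t . \tag{20}
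$$
In particular, $\Delta_t\ge|\Delta_t|-Ce$ on every round.

We first obtain a rough bound. By (19) and the boundedness of $\Delta_t$, each summand in (17) is at least $F|\Delta_t|-CFe-2F^2\kappa_t'^2$ for large $T$. Since $F^2\sum\kappa_t'^2=O(T)$,
$$
\frac n2|\widehat\lambda_n-\lambda^\star|^2+F\sum_{t=m+1}^n|\Delta_t|\le CT\qquad(m\le n\le T).
$$
Hence $\sum_{t>m}\Delta_t^2=o(T)$, and $\eta_t^2\le CT/t$ for $t>m$.

Now fix $\epsilon,\vartheta\in(0,1/2)$. Equations (19) and (20) and the arithmetic–geometric mean inequality give
$$
2Fb_t\ \ge\ 
\begin{cases}
-\vartheta\eta_t^2-F^2e^2/\vartheta, & t\text{ good},\\
2Fa-\vartheta\eta_t^2-F^2\kappa_t'^2/\vartheta, & t\text{ bad and }t\le\epsilon T,\\
Fa-CF\kappa_t'^2/(a\epsilon), & t\text{ bad and }t>\epsilon T .
\end{cases}
$$
The last line uses $2\kappa_t'\eta_t\le a+\kappa_t'^2\eta_t^2/a$ and $\eta_t^2\le C/\epsilon$. Both $F\sum\kappa_t'^2$ and $TF^2e^2$ are $o(T)$. Substitution in (17) with $n=T$ therefore yields
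$$
FaJ+(1-5\theta-\vartheta)\sum_{t=m+1}^T\eta_t^2\le T\eta_\star^2+\frac{CT\,K_{\lfloor\epsilon T\rfloor}}{\vartheta K_T}+o(T).
$$
Let $T\to\infty$, then $\epsilon\downarrow0$, and then $\vartheta\downarrow0$. Condition (12) and $\eta_t\ge\eta_\star$ imply
$$
J=o(T/F)=o(\sqrt{TK_T}),\qquad \sum_{t=m+1}^T\eta_t^2=(1+o(1))\,T\eta_\star^2 .
$$
Finally, (20) and Cauchy–Schwarz give
$$
R_T\le2B(m+J)+\big(\sqrt{K_T}+Ce\sqrt T\big)\Big(\sum_{t=m+1}^T\eta_t^2\Big)^{1/2}=(1+o(1))\,\eta_\star\sqrt{TK_T}. \qquad ∎
$$
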